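# Average Derivative Estimation in Single-Index Models from Biased Data with an Unknown Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the density-weighted average derivative of a monotone single-index regression with $d\ge2$ covariates. The data are biased by an unknown function of the response, whose reciprocal lies in a known finite-dimensional space. Under boundedness, smoothness and rank assumptions, a wavelet estimator which is not given the weight has mean squared error $O(1/n)$. Without the rank assumption, for twice continuously differentiable models, we determine the largest possible dimension of the set of directions compatible with the data. For a response with $k$ values and an arbitrary weight, it is $\min(d-1,\lfloor (k-1)/2\rfloor)$, although the weight has $k-1$ free parameters. For $k=3$, there are at most three directions or a whole arc.

## 1. Introduction

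Let $(U,V)$ be a random vector in $[0,1]^d\times\mathbb R$, $d\ge2$, with density $g$ with respect to $dx\otimes\nu$. Here $\nu$ is a $\sigma$-finite measure not carried by one point, so $V$ may be continuous or discrete. Let $h$ be the density of $U$ and $\varphi(x)=\mathbb E(V\mid U=x)$. Our object is the density-weighted average derivative
$$\delta=\int h^2(x)\nabla\varphi(x)\,dx. \tag{1}$$
Its main use is in the single-index model
$$\varphi(x)=m(\langle\beta,x\rangle),\qquad x\in\Omega=(0,1)^d,\qquad |\beta|=1, \tag{2}$$
where the link $m$ is unknown. We include in (2) the requirement that $m'$ is continuous and never vanishes. Then $\delta$ is a nonzero multiple of $\beta$ (see, e.g., Stoker [1], Powell et al. [2], and Härdle and Stoker [3]).

We observe $n$ *i.i.d.* vectors $(X_1,Y_1),\dots,(X_n,Y_n)$ with the biased density
$$f(x,y)=\frac{w(y)g(x,y)}{\mu},\qquad \mu=\mathbb E(w(V)). \tag{3}$$
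For one covariate and a known weight, which may also depend on $x$, Chesneau et al. [4] construct a wavelet estimator of $\delta$ with mean squared error $O(1/n)$. They motivate the problem by index models but make no use of (2). This suggests a question: *can the index structure replace the knowledge of the weight, and, when it cannot, how far can an unknown weight turn $\delta$?*

Unknown response-dependent weights have been treated under models for the whole conditional law of $V$. See Prentice and Pyke [5] for logistic regression, Chen [6] for parametric models, Chen et al. [7] for transformation models, and Zhang et al. [8] for models with independent noise. Another approach uses the population law of the covariates (see, e.g., Tang et al. [9] and D'Haultfœuille [10]). Neither is available here. Model (2) restricts only the mean, so the biased regression function need not be of index form. We know of no earlier answer in this setting.

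In this paper, $1/w$ belongs to a known space $\mathcal V\subset\mathbb L^\infty(\nu)$ of finite dimension $k$ and is bounded away from zero. For a response with finitely many values, this allows every positive weight. We first show that, under a rank condition, the rate $1/n$ is attained for $\delta$ itself without knowing $w$. We then remove the rank condition and compute, for every $\mathcal V$ and $d$, the worst-case dimension of the set of directions which the data cannot distinguish.

The latter problem turns out to be one of projective rigidity. Our argument borrows the mechanism of the linearity theorems of Faran [11] and Huang [12] for maps between complex balls, and a classical fact on webs (Blaschke and Bol [13]). We prove the versions we need. The idea of combining many weighted average derivatives comes from Newey and Stoker [14] and Zhu and Zeng [15].

Section 2 describes the estimator. Section 3 contains the assumptions and the results, and Section 4 the proofs.

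## 2. Wavelet Methodology

Throughout, $C$ and $c$ denote positive constants which do not depend on $n$.

*2.1. Wavelet Basis on the Cube.* Set $s_0=1+d/4$. We use the tensor-product orthonormal basis $\{\psi_{j,\lambda};\ j\ge\tau,\ \lambda\in\Lambda_j\}$ of $\mathbb L^2([0,1]^d)$ built from the wavelets of Cohen et al. [16], taken continuously differentiable and with more than $s_0$ vanishing moments. The scaling functions are included in the level $\tau$. We have $\operatorname{Card}(\Lambda_j)\le C2^{jd}$, $\|\nabla\psi_{j,\lambda}\|_2\le C2^j$ and, for $0<s\le s_0$,
$$\sum_{\lambda\in\Lambda_j}\big(|\psi_{j,\lambda}|+2^{-j}|\nabla\psi_{j,\lambda}|\big)\le C2^{jd/2},\qquad \Big|\int F\psi_{j,\lambda}\Big|\le C\|F\|_{\mathcal C^s}2^{-j(s+d/2)}. \tag{4}$$
Here $\mathcal C^s$ is the Hölder space or, for an integer $s$, the space of $s$ times continuously differentiable functions.

*2.2. Trial Weights and Wavelet Estimator.* We write $yv$ for the function $y\mapsto yv(y)$ and set
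$$\mathcal V_+=\{v\in\mathcal V;\ \operatorname{ess\,inf}v>0\},\qquad \mathcal S=\mathcal V+y\mathcal V,\qquad N=\dim\mathcal S.$$
Note that $\mathcal V_+$ is an open convex cone and that $N\ge2$. For $u,u'\in\mathcal S$, let
$$F_u(x)=\int u(y)f(x,y)\,\nu(dy),\qquad W(u\wedge u')=F_u\nabla F_{u'}-F_{u'}\nabla F_u. \tag{5}$$
The map $W$ extends linearly to the exterior square $\bigwedge^2\mathcal S$. We put $\Xi(v)=v\wedge yv$.

Each $v\in\mathcal V_+$ gives a possible explanation of the data, with weight $1/v$ and population density $vf/\mathbb E(v(Y_1))$. The regression function of this population is $\varphi_v=F_{yv}/F_v$, and we denote its average derivative (1) by $\delta_v$. We also superimpose an artificial bias on the covariates:
$$D(v,b)=\int e^{2\langle b,x\rangle}W(\Xi(v))(x)\,dx,\qquad b\in[0,1]^d. \tag{6}$$

**Proposition 1.** *Suppose that the density of $X_1$ is positive on $\Omega$ and that each $F_u$, $u\in\mathcal S$, belongs to $\mathcal C^1([0,1]^d)$ and vanishes on $\partial\Omega$. Let $v\in\mathcal V_+$. Then*

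(i) *$\delta_v=D(v,0)/(\mathbb E(v(Y_1)))^2$;*

(ii) *$\varphi_v$ is a function of $\langle\beta,x\rangle$ if and only if $D(v,b)\in\mathbb R\beta$ for all $b\in[0,1]^d$;*

(iii) *with $F^b_u(x)=e^{\langle b,x\rangle}F_u(x)$, we have, for $u,u'\in\mathcal S$,*
$$\int e^{2\langle b,x\rangle}W(u\wedge u')(x)\,dx=2\sum_{j\ge\tau}\sum_{\lambda\in\Lambda_j}\int F^b_{u'}\psi_{j,\lambda}\int F_u^b\nabla\psi_{j,\lambda}. \tag{7}$$

By (7), a natural estimator of $D(v,b)$ is
$$\widehat D(v,b)=\frac2{n(n-1)}\sum_{i\ne l}e^{\langle b,X_i+X_l\rangle}Y_iv(Y_i)v(Y_l)K(X_i,X_l),$$
where
$$K(x,x')=\sum_{j=\tau}^{j_0}\sum_{\lambda\in\Lambda_j}\psi_{j,\lambda}(x)\nabla\psi_{j,\lambda}(x')$$
and $j_0\ge\tau$ is the smallest integer with $2^{j_0}\ge n^{1/(d+2)}$. Up to normalization and removal of the diagonal, this is the statistic of [4] computed with the trial weight $e^{-\langle b,x\rangle}/v(y)$.

By (ii), under the true weight the artificial bias does not turn the average derivative. We therefore select the trial weight for which it turns least. Let $M\ge1$, let $\mathcal V_M=\{v\in\mathcal V;\ 1\le v\le M\}$, and let $P_\beta$ be the orthogonal projection onto $\beta^\perp$. We take a measurable minimizer
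$$(\hat v,\hat\beta)\in\operatorname*{argmin}_{v\in\mathcal V_M,\ |\beta|=1}\int_{[0,1]^d}|P_\beta\widehat D(v,b)|^2db$$
and define
$$\hat\delta=\Big(\frac1n\sum_{i=1}^n\hat v(Y_i)\Big)^{-2}\widehat D(\hat v,0). \tag{8}$$

## 3. Assumptions and Results

*3.1. Assumptions.* Each result uses part of the following list.

- (H1) We have $\sup_x\int(1+y^2)f(x,y)\,\nu(dy)<\infty$. The function $\int f(x,y)\,\nu(dy)$ is positive on $\Omega$ and zero on $\partial\Omega$.
- (H2($s$)) For every $u\in\mathcal S$, $F_u\in\mathcal C^s([0,1]^d)$.
- (H3) The function $\varphi$ satisfies (2) with a vector $\beta_0$, and a multiple $v_0$ of $1/w$ belongs to $\mathcal V_M$.
- (H4) We have $N\ge3$ and, for a basis $u_1,\dots,u_N$ of $\mathcal S$, the $d\binom N2$ coordinate functions of the fields $W(u_a\wedge u_{a'})$, $a<a'$, span a space of dimension $d\binom N2-(d-1)$.

Assumptions (H1) and (H2($s$)) are of the same nature as those of [4]. Under (H3), the functions in (H4) satisfy $d-1$ linear relations, namely $\langle z,W(\Xi(v_0))\rangle=0$ for $z\perp\beta_0$. Thus (H4) says that they satisfy no others.

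Assumption (H4) requires the noise to vary in directions other than $\beta_0$. It fails if the whole conditional law depends on $\langle\beta_0,x\rangle$ only, but in that case no weight can turn $\delta$. It is generic in the following sense.

**Proposition 2.** *Let $N\ge3$ and suppose that (H1), (H2(1)) and (H3) hold.*

(i) *Among such models, (H4) is preserved by sufficiently small $\mathcal C^1$ perturbations of the functions $F_{u_a}$.*

(ii) *Suppose also that $g(x,y)\ge q(y)>0$ for all $x$ in a ball $B\subset\Omega$. Then there is a function $\chi(x,y)$, smooth and compactly supported in $x$, with the following property. For every sufficiently small $\eta\neq0$, $g+\eta\chi$ is a density with the same $h$ and $\varphi$ as $g$, and its biased version satisfies (H4).*

*3.2. Main Results.* We begin with the risk of $\hat\delta$.

**Theorem 3.** *Suppose that (H1), (H2($1+d/4$)), (H3) and (H4) hold. Then the estimator (8) satisfies, for all $n\ge2$,*
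$$\mathbb E\big(|\hat\delta-\delta|^2\big)\le\frac Cn,$$
*where $C$ depends on $f$, $\mathcal V$, $M$ and the wavelet basis.*

Some condition such as (H4) is needed, since even the direction of $\delta$ may be unidentified. The directions compatible with the law of the data form the subset of the projective space
$$\mathcal I(f)=\{\mathbb R\delta_v;\ v\in\mathcal V_+,\ \varphi_v\text{ satisfies (2) for some }m\text{ and }\beta\}.$$
Let $\epsilon=1$ if $\mathcal V$ contains the indicator of an atom of $\nu$, and $\epsilon=0$ otherwise. Set
$$\kappa=\Big\lfloor\frac{N+\epsilon}2\Big\rfloor-1. \tag{9}$$

**Theorem 4.** *Let $d\ge2$ and let $\mathcal V\subset\mathbb L^\infty(\nu)$ be any finite-dimensional space with $\mathcal V_+\ne\emptyset$.*

(i) *If $f$ satisfies (H1) and (H2(2)), then $\mathcal I(f)$ is contained in a semialgebraic set of dimension at most $\min(d-1,\kappa)$.*

(ii) *There is a density $f$, satisfying (H1) and (H2($s$)) for every $s$, such that $\mathcal I(f)$ contains a nonempty open subset of a projective subspace of dimension $\min(d-1,\kappa)$.*

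The weight has $k-1$ free parameters, so a parameter count gives only the bound $k-1$. The table compares this with the exact value.

| Response | Admissible weights | $N$ | $\epsilon$ | $\kappa$ |
|---|---|---|---|---|
| $k$ values | all | $k$ | 1 | $\lfloor(k-1)/2\rfloor$ |
| continuous, in a compact interval of $(0,\infty)$ | $1/w\in\operatorname{span}(1,y^{-1},\dots,y^{1-k})$ | $k+1$ | 0 | $\lfloor(k-1)/2\rfloor$ |
| continuous | constant on each of $k$ known intervals | $2k$ | 0 | $k-1$ |

The second family contains direct sampling and the size biases $w(y)=y,\dots,y^{k-1}$. In the first case, the compatible directions can fill an open set if and only if $k\ge2d-1$.

For a binary response, the $\Xi(v)$, $v\in\mathcal V_+$, are positive multiples of each other. The direction of $\delta$ is then identified even without (2). The next case can also be described precisely.

**Theorem 5.** *Suppose that $\nu$ is the counting measure on three points, that every positive weight is admissible, and that (H1) and (H2(1)) hold. Then $\mathcal I(f)$ has at most three elements or is an open arc of a projective line. In the latter case, $f(x,y)=\gamma(x)\ell_y(x)$ on $\Omega$, for some function $\gamma$ and affine functions $\ell_y$. Sets of exactly three elements and arcs both occur.*

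Weights ranging over an infinite-dimensional class are not covered by these results.

## 4. Proofs

### 4.1. On the Construction of $\hat\delta$ and the Rank Condition

*Proof of Proposition 1.* (i) The population associated with $v$ has covariate density $F_v/\mathbb E(v(Y_1))$, and $W(\Xi(v))=F_v^2\nabla\varphi_v$.

(ii) For a continuous function $F$ on $[0,1]^d$, the function $b\mapsto\int e^{2\langle b,x\rangle}F(x)dx$ is entire. If it vanishes on $[0,1]^d$, the Fourier transform of $F$ vanishes, and so $F=0$. We apply this to $F=F_v^2\langle z,\nabla\varphi_v\rangle$, $z\perp\beta$, and use the convexity of $\Omega$.

(iii) The integrand equals $F_u^b\nabla F_{u'}^b-F_{u'}^b\nabla F_u^b$. Since the boundary values vanish, its integral is $-2\int F^b_{u'}\nabla F^b_u$, and $\int\psi_{j,\lambda}\nabla F_u^b=-\int F_u^b\nabla\psi_{j,\lambda}$. The Parseval identity gives (7). $\square$

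*Proof of Proposition 2.* (i) The dimension in (H4) is the largest allowed by (H3). It is witnessed by a nonzero minor of the matrix of values of the functions at finitely many points. This minor is continuous for the $\mathcal C^1$ norm.

(ii) Take $u_1=v_0$ and $u_2=yv_0$, and write $F_a=F_{u_a}$. By (H1), $\int(1+y^2)q\,d\nu<\infty$. The linear forms $\zeta\mapsto\mu^{-1}\int u_aw\zeta\,d\nu$ are independent on $q\mathbb L^\infty(\nu)$. Let $\zeta_1,\dots,\zeta_N$ be a dual family in this space, and set
$$\chi(x,y)=\sum_{a=3}^N\chi_a(x)\zeta_a(y),\qquad \chi_a\in\mathcal C_c^\infty(B).$$
For $a\ge3$, we have $\int\zeta_a\,d\nu=\int y\zeta_a\,d\nu=0$. Hence, for small $\eta$, $g+\eta\chi$ is a density with the same $h$ and $\varphi$. Up to a common constant factor, the perturbation leaves $F_1,F_2$ unchanged and replaces $F_a$ by $F_a+\eta\chi_a$ for $a\ge3$.

It remains to choose the $\chi_a$. For $\mathbf z=(z_{aa'})_{a<a'}$, $z_{aa'}\in\mathbb R^d$, consider the linear form
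$$\sum_{a<a'}\langle z_{aa'},F_a\nabla F_{a'}-F_{a'}\nabla F_a\rangle(x), \tag{10}$$
where $x\in B$ and the values and gradients of $F_3,\dots,F_N$ at $x$ are regarded as free. It always vanishes on the space $\mathcal Z$ of those $\mathbf z$ with $z_{12}\perp\beta_0$ and all other entries zero.

Suppose that, for given $\mathbf z$ and $x$, (10) vanishes for all choices of the free quantities. The bilinear terms give $z_{aa'}=0$ for $3\le a<a'$. The terms linear in $\nabla F_a$ give $z_{1a}+\varphi(x)z_{2a}=0$ for $a\ge3$. The constant term gives $z_{12}\perp\beta_0$. If this happens at two points with different values of $\varphi$, then $\mathbf z\in\mathcal Z$.

Thus any $\mathbf z\notin\mathcal Z$ is detected by a form (10) at a point outside any prescribed finite set. By induction on the dimension, finitely many forms (10), at distinct points, have common kernel $\mathcal Z$. Choose $\chi_a$ so that $F_a+\chi_a$ has the corresponding values and gradients at these points. A minor of order $d\binom N2-(d-1)$ is then a polynomial in $\eta$ which is nonzero at $\eta=1$. It is therefore nonzero for all small $\eta\ne0$. $\square$

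### 4.2. Intermediate Results

The first two propositions serve Theorem 3. We equip $\mathcal S$ with a Euclidean norm and its tensor spaces with the induced norms.

**Proposition 6.** *Suppose that (H1) and (H2($s_0$)) hold, and set*
$$\Delta_n=\sup_{v\in\mathcal V_M}\Big(\|\widehat D(v,\cdot)-D(v,\cdot)\|_2+|\widehat D(v,0)-D(v,0)|+\Big|\frac1n\sum_{i=1}^nv(Y_i)-\mathbb E(v(Y_1))\Big|\Big).$$
*Then $\mathbb E(\Delta_n^2)\le C/n$.*

*Proof.* Expand $v$ in a basis of $\mathcal V$. Its coordinates are bounded on $\mathcal V_M$, so the last term involves finitely many means of bounded variables. For the other terms, it suffices to show that, for fixed $u,u'\in\mathcal S$ and uniformly in $b$, the U-statistic with kernel
$$2e^{\langle b,x+x'\rangle}u'(y)u(y')K(x,x')$$
estimates (7) with mean squared error at most $C/n$.

*Upper bound for the bias.* We apply (4) to $F_{u'}^b\in\mathcal C^{s_0}$ and $\nabla F_u^b\in\mathcal C^{s_0-1}$. The bias is at most
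$$C\sum_{j>j_0}2^{-j(2s_0-1)}\le C2^{-j_0(d+2)/2}\le Cn^{-1/2}.$$

*Upper bound for the variance.* By (4), both $\int K(x,x')F_u^b(x')dx'$ and $\int K(x,x')F_{u'}^b(x)dx$ are bounded by $C\sum_j2^{-j(s_0-1)}\le C$. Since $|u|+|u'|\le C(1+|y|)$, (H1) shows that the conditional expectations of the kernel given either argument have bounded second moments. By (H1) and orthonormality, the second moment of the kernel is at most
$$C\iint|K|^2=C\sum_{j\le j_0}\sum_{\lambda\in\Lambda_j}\|\nabla\psi_{j,\lambda}\|_2^2\le C2^{j_0(d+2)}\le Cn.$$
The Hoeffding decomposition bounds the variance by $C(1/n+n/n^2)$. $\square$

**Proposition 7.** *Suppose that (H1), (H2(1)), (H3) and (H4) hold. Then, for all $v\in\mathcal V_M$ and all unit vectors $\beta$,*
$$\operatorname{dist}(v,\mathbb Rv_0)\le C\|P_\beta D(v,\cdot)\|_2.$$

*Proof.* Let $\Xi_0=\Xi(v_0)$. Consider the linear map from $\bigwedge^2\mathcal S\otimes\mathbb R^d$ to $\mathbb L^2([0,1]^d)$ which sends $\xi\otimes z$ to the function $b\mapsto\int e^{2\langle b,x\rangle}\langle z,W(\xi)(x)\rangle dx$. By (H4) and the proof of Proposition 1(ii), its kernel is $\Xi_0\otimes\beta_0^\perp$. Write $\Xi(v)=\alpha\Xi_0+\xi$ with $\xi\perp\Xi_0$, and take a unit vector $z\perp\beta$. Since the domain is finite-dimensional,
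$$\|P_\beta D(v,\cdot)\|_2\ge c\operatorname{dist}(\Xi(v)\otimes z,\ \Xi_0\otimes\mathbb R^d)=c|\xi|. \tag{11}$$

On the compact set $\mathcal V_M$, the functions $v$ and $yv$ are independent, so $|\Xi(v)|\ge c$. If $|\xi|\ge|\alpha\Xi_0|$, then $|\xi|\ge c$ and the result follows from (11). Otherwise $|\alpha|\ge c$. The identities $v\wedge\Xi(v)=yv\wedge\Xi(v)=0$ then give
$$|v\wedge\Xi_0|+|yv\wedge\Xi_0|\le C|\xi|. \tag{12}$$
The left side is a seminorm on $\mathcal V$. If it vanishes, then $v=(\alpha_0+\alpha_1y)v_0$, and $y(\alpha_0+\alpha_1y)$ coincides $\nu$-a.e. with an affine function. Since $N\ge3$, $\nu$ is not carried by two points, so $\alpha_1=0$. The kernel of the seminorm is thus $\mathbb Rv_0$, and (11) and (12) give the result. $\square$

The remaining results serve Theorems 4 and 5. Lemma 8 is a real, lowest-order form of the lemma of Huang [12].

**Lemma 8.** *Let $\rho$ be a nonconstant $\mathcal C^1$ map from an open convex subset of $\mathbb R^r$ to $\mathbb R^r$. Then the functions $1$, $z_i$, $\rho_i$ and $z_i\rho_j+z_j\rho_i$, $1\le i,j\le r$, span a space of dimension at least $2r+1$.*

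*Proof.* The span is unchanged by translating $z$ or $\rho$. We may thus assume that $\rho(0)=0$ and that the Jacobian matrix $J$ of $\rho$ at $0$ is nonzero. Then
$$z_i\rho_j+z_j\rho_i=\Phi_{ij}(z)+o(|z|^2),\qquad \Phi(z)=z(Jz)^\top+(Jz)z^\top.$$
If $Jz\ne0$, $\Phi(z)$ is the matrix of the nonzero quadratic form $\xi\mapsto2\langle\xi,z\rangle\langle\xi,Jz\rangle$. By unique factorization, $\Phi(z')=\Phi(z)$ forces $z'\in\mathbb Rz\cup\mathbb RJz$. By homogeneity, there are at most four such $z'$.

By the rank theorem, a smooth map with finite fibres on an open subset of $\mathbb R^r$ cannot take its values in a space of dimension less than $r$. Hence $r$ of the quadratic forms $\Phi_{ij}$ are independent. The expansions at $0$ show that the corresponding functions, together with $1,z_1,\dots,z_r$, are independent. $\square$

Let $O$ be an open convex set. We call a two-dimensional space $\operatorname{span}(F,F')\subset\mathcal C^1(O)$ an *index plane with direction* $\mathbb R\beta$ if its field $F\nabla F'-F'\nabla F$ is a nowhere vanishing multiple of $\beta$. This does not depend on the basis. The next lemma is a form of the classical rigidity of four pencils of lines [13].

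**Lemma 9.** *Let $E\subset\mathcal C^1(O)$ have dimension at most three and contain index planes with four distinct directions. Then $E=\gamma\operatorname{span}(1,t_1,t_2)$, where $\gamma$ never vanishes and $t_1,t_2$ are independent linear forms. The index planes of $E$ are exactly the planes containing $\gamma$.*

*Proof.* Let $\Pi_1,\Pi_2$ be index planes with distinct directions $\mathbb R\beta_1,\mathbb R\beta_2$. They are distinct, so $\dim E=3$ and $\Pi_1\cap\Pi_2=\mathbb R\gamma$ for some $\gamma\neq0$. At a zero of $\gamma$, the vector $\nabla\gamma$ would be nonzero and parallel to both $\beta_1$ and $\beta_2$. Hence $\gamma$ never vanishes. It follows that
$$\Pi_i=\gamma\operatorname{span}(1,a_i(t_i)),\qquad t_i=\langle\beta_i,x\rangle,\qquad a_i'\ne0.$$

A plane of $E/\gamma$ is represented by a bivector $p_1\,1\wedge a_1+p_2\,1\wedge a_2+p_3\,a_1\wedge a_2$. The corresponding plane of $E$ contains $\gamma$ if and only if $p_3=0$, and its field is
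$$\gamma^2\big((p_1-p_3a_2)a_1'\beta_1+(p_2+p_3a_1)a_2'\beta_2\big). \tag{13}$$
For an index plane with direction $\mathbb R\beta_1$ or $\mathbb R\beta_2$, (13) gives $p_3=0$. For one with direction $\mathbb R(\beta_1+\theta\beta_2)$, $\theta\ne0$, neither coefficient in (13) vanishes, and
$$\frac{a_1'}{p_2+p_3a_1}=\frac{a_2'}{\theta(p_1-p_3a_2)}.$$
The two sides depend on different variables, so they equal a constant $\sigma\ne0$. Therefore
$$\frac{a_1''}{a_1'}=\sigma p_3,\qquad \frac{a_2''}{a_2'}=-\theta\,\frac{a_1''}{a_1'}.$$
By hypothesis, two different values of $\theta$ occur. Hence $a_1$ and $a_2$ are affine, and $p_3=0$ for every index plane. The converse follows from (13). $\square$

We come to the main geometric step. Points of $\mathbb R^{1+r}$ are written $x=(x_0,z)$.

**Proposition 10.** *Let $r\ge1$, and let $E$ be a space of $\mathcal C^2$ functions on a neighbourhood of $0\in\mathbb R^{1+r}$ with $\dim E\le2r+1$. Let $\theta\mapsto(Z_\theta,A_\theta)\in E^2$ be smooth near $\theta^0\in\mathbb R^r$. Suppose that, for scalar functions $\omega_\theta$,*
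$$Z_\theta\nabla A_\theta-A_\theta\nabla Z_\theta=\omega_\theta\,(1,\theta),\qquad Z_{\theta^0}(0)\,\omega_{\theta^0}(0)\ne0.$$
*Then, on a smaller neighbourhood of $0$, there is a nonvanishing function $\gamma$ such that, for all $\theta$ near $\theta^0$,*
$$\operatorname{span}(Z_\theta,A_\theta)=\gamma\operatorname{span}(1,\ x_0+\langle\theta,z\rangle). \tag{14}$$

*Proof.* We let $x$ and $\theta$ range over balls on which $Z_\theta\omega_\theta\ne0$, and shrink them when necessary. For $r=1$, Lemma 9 gives the result. Suppose that $r\ge2$. We write $\partial_i$ for differentiation in $\theta_i$ at fixed $x$.

The gradient of $A_\theta/Z_\theta$ is parallel to $(1,\theta)$. With the $\mathcal C^2$ function $m(\theta,t)=(A_\theta/Z_\theta)(t,0)$, we therefore have
$$A_\theta=Z_\theta\,m(\theta,x_0+\langle\theta,z\rangle),\qquad \omega_\theta=Z_\theta^2\,m_t(\theta,x_0+\langle\theta,z\rangle). \tag{15}$$

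*Restriction to a level set.* Fix $(\theta,t)$. Let $H$ be the part of the hyperplane $x_0+\langle\theta,z\rangle=t$ lying in the ball, parametrized by $z$. Let $E_H$ be the space of restrictions to $H$ of the functions $F/Z_\theta$, $F\in E$. The element
$$G_{\theta,t}=A_\theta-m(\theta,t)Z_\theta=Z_\theta\big(m(\theta,x_0+\langle\theta,z\rangle)-m(\theta,t)\big)$$
of $E$ is nonzero and vanishes on $H$. Hence
$$\dim E_H\le2r. \tag{16}$$
The derivatives of $G_{\theta,t}$ in $\theta$, at fixed $t$, also belong to $E$. On $H$, they are given by
$$\frac{\partial_iG_{\theta,t}}{Z_\theta}=m_tz_i,\qquad \frac{\partial_i\partial_jG_{\theta,t}}{Z_\theta}=m_t(z_i\rho_j+z_j\rho_i),\qquad \rho_i=\frac{\partial_iZ_\theta}{Z_\theta}+\frac{m_{t\theta_i}+\frac12m_{tt}z_i}{m_t}.$$
Here the derivatives of $m$ are evaluated at $(\theta,t)$ and are constant on $H$. Since $Z_\theta$ and $\partial_iZ_\theta$ lie in $E$, the space $E_H$ contains all the functions of Lemma 8. By (16), $\rho$ is constant on $H$. By (15), so is
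$$\partial_i\log|\omega_\theta|=2\rho_i-m_{t\theta_i}/m_t.$$

*Separation of variables.* This holds for every $H$, so
$$\partial_i\nabla\log|\omega_\theta|=c_i(\theta,x)\,(1,\theta),$$
where $c_i$ is smooth in $\theta$. Let $e_1,\dots,e_r$ be the canonical basis of $\mathbb R^r$. The symmetry of second derivatives in $\theta$ gives
$$(\partial_jc_i-\partial_ic_j)(1,\theta)+c_i(0,e_j)-c_j(0,e_i)=0.$$
For $i\ne j$, the three vectors are independent. Since $r\ge2$, all the $c_i$ vanish. Thus $|\omega_\theta(x)|=c_0(\theta)\gamma^2(x)$, with $\gamma$ positive and $\mathcal C^1$. By (15), $Z_\theta/\gamma$ and $A_\theta/\gamma$ depend on $x$ only through $x_0+\langle\theta,z\rangle$.

*Linearity.* Let $B_\theta(x)=R(\theta,x_0+\langle\theta,z\rangle)$ be either of these two functions. The map $\theta\mapsto B_\theta$ is smooth with values in $E/\gamma\subset\mathcal C^1$, and $R(\theta,t)=B_\theta(t,0)$. So $R$ and its derivatives in $\theta$ are $\mathcal C^1$. The identity $\partial_1B_\theta=R_{\theta_1}+R_tz_1$, at a fixed $z$ with $z_1\ne0$, shows that $R_t$ is also $\mathcal C^1$.

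On $H$, we then have
$$\partial_i\partial_jB_\theta=R_{tt}z_iz_j+\text{an affine function of }z.$$
This belongs to $E_H$, because $\gamma/Z_\theta$ is constant on $H$. If $R_{tt}\ne0$, then $E_H$ contains all polynomials of degree at most two, and $(r+1)(r+2)/2>2r$ contradicts (16). Hence $R$ is affine in $t$. As $Z_\theta$ and $A_\theta$ are independent, (14) follows. $\square$

The last lemma provides the extremal examples.

**Lemma 11.** *There are $t_0\in\mathbb R$ and a subspace $\mathcal U\subset\mathcal V$ of dimension $\kappa+1$ such that $\mathcal U\cap\mathcal V_+\ne\emptyset$ and $\mathcal U\cap(y-t_0)\mathcal U=\{0\}$.*

*Proof.* If $\kappa=0$, any line meeting $\mathcal V_+$ will do. Suppose that $\kappa\ge1$. If $\epsilon=1$, let $e\in\mathcal V$ be the indicator of an atom $t_0$. If $\epsilon=0$, let $e=0$ and $t_0=0$. Put $T=y-t_0$ and, for a subspace $\mathcal U$ containing $e$,
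$$\mathcal K(\mathcal U)=\{v\in\mathcal U;\ Tv\in\mathcal U\}.$$
We call $\dim\mathcal K(\mathcal U)-\epsilon$ the excess of $\mathcal U$. If it is zero, then $\mathcal K(\mathcal U)=\mathbb Re$, and so $\mathcal U\cap T\mathcal U=\{0\}$. The excess of $\mathcal V$ is $2k-N-\epsilon$.

Suppose that $\mathcal U$ contains $e$, meets $\mathcal V_+$ and has dimension at least three. Among the linear forms $\ell$ on $\mathcal U$ with $\ell(e)=0$, those taking both signs on $\mathcal U\cap\mathcal V_+$ form a nonempty open set. For these forms, $\ker\ell$ meets $\mathcal V_+$, and
$$\mathcal K(\ker\ell)=\{v\in\mathcal K(\mathcal U);\ \ell(v)=\ell(Tv)=0\}.$$
If the excess is one, a generic such $\ell$ reduces it to zero.

If the excess is at least two, take $v_1,v_2\in\mathcal K(\mathcal U)$ independent modulo $\mathbb Re$, and consider the polynomial $\ell(v_1)\ell(Tv_2)-\ell(v_2)\ell(Tv_1)$ in $\ell$. If it vanished identically, unique factorization would give a real $\alpha$ with $(T-\alpha)v_i\in\mathbb Re$ for $i=1,2$. For $\epsilon=0$, $v_1$ would be carried by one point. For $\epsilon=1$, the three independent functions $v_1,v_2,e$ would be carried by $\{t_0,t_0+\alpha\}$. Both are impossible. Hence a generic $\ell$ reduces the excess by two.

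Starting from $\mathcal V$, we reach excess zero after $\lceil(2k-N-\epsilon)/2\rceil=k-\kappa-1$ steps. Before each step, the dimension is at least $\kappa+2\ge3$, as required. $\square$

### 4.3. Proofs of the Main Results

*Proof of Theorem 3.* By Proposition 1, $P_{\beta_0}D(v_0,\cdot)=0$. The definition of $(\hat v,\hat\beta)$ gives
$$\|P_{\hat\beta}D(\hat v,\cdot)\|_2\le\|P_{\beta_0}\widehat D(v_0,\cdot)\|_2+\Delta_n\le2\Delta_n.$$
Proposition 7 yields $\operatorname{dist}(\hat v,\mathbb Rv_0)\le C\Delta_n$. We split the error at $\delta_{\hat v}$.

*Upper bound for $|\hat\delta-\delta_{\hat v}|$.* The empirical and true means of any $v\in\mathcal V_M$ lie in $[1,M]$, and $D(v,0)$ is bounded on $\mathcal V_M$. Hence $|\hat\delta-\delta_{\hat v}|\le C\Delta_n$.

*Upper bound for $|\delta_{\hat v}-\delta|$.* Write $\bar v=\int F_v$. Then $\delta_v=D(v/\bar v,0)$, and the quadratic map $D(\cdot,0)$ is Lipschitz on bounded sets. The linear map $v\mapsto v-(\bar v/\bar v_0)v_0$ vanishes on $\mathbb Rv_0$. Therefore, on $\mathcal V_M$,
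$$|\delta_v-\delta|\le C|v/\bar v-v_0/\bar v_0|\le C\operatorname{dist}(v,\mathbb Rv_0).$$

We obtain $|\hat\delta-\delta|\le C\Delta_n$, and Proposition 6 concludes. $\square$

*Proof of Theorem 4.* (i) We use two standard facts (see [17, 18]). The projection of a semialgebraic set is semialgebraic. If this projection has dimension $r$, the projection map has a smooth section over some $r$-dimensional smooth submanifold of its image.

Consider the pairs $(v,\mathbb R\beta)$, $v\in\mathcal V$, such that $W(\Xi(v))$ is not identically zero and takes its values in $\mathbb R\beta$. The coordinates of these fields lie in a fixed finite-dimensional space of functions, so both conditions can be checked at finitely many fixed points. The set of pairs is thus semialgebraic. Its projection onto the second factor contains $\mathcal I(f)$ and has some dimension $r\le d-1$.

We must prove that $2r+2\le N+\epsilon$. This is clear if $r\le0$ or $N\ge2r+2$. We assume from now on that $r\ge1$ and $N\le2r+1$.

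*Reduction to Proposition 10.* After permuting coordinates and changing parameters, a local section has the form $\theta\mapsto(v_\theta,\mathbb R\beta_\theta)$, where $\theta$ is near $\theta^0\in\mathbb R^r$ and the first $r+1$ coordinates of $\beta_\theta$ are $(1,\theta)$. Distinct values of $\theta$ give nonproportional $v_\theta$.

The function $F_{v_{\theta^0}}$ cannot vanish identically on the open set where $W(\Xi(v_{\theta^0}))\ne0$. Choose a point of $\Omega$ at which both are nonzero, take it as the origin, and freeze the last $d-r-1$ coordinates. Proposition 10 applies to the restrictions of the $F_u$, with $Z_\theta=F_{v_\theta}$ and $A_\theta=F_{yv_\theta}$. Thus (14) holds on a ball $O\subset\mathbb R^{1+r}$.

*A family of weights with a common multiple.* As $\theta$ varies, the planes (14) span a space of dimension $r+2$. The kernel of the map $u\mapsto F_u|_O$ on $\mathcal S$ therefore has dimension at most $N-r-2$. By (14), there are unique smooth coefficients $\alpha_0(\theta),\alpha_1(\theta)$ such that
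$$u_\theta=(\alpha_0(\theta)+\alpha_1(\theta)y)\,v_\theta$$
satisfies $F_{u_\theta}=\gamma$ on $O$. All the $u_\theta$ lie in one translate of the kernel. By the rank theorem, there is a connected submanifold $\Sigma$ of parameters on which $u_\theta$ equals a fixed $u^*\ne0$, with
$$\dim\Sigma\ge r-(N-r-2)=2r+2-N\ge1. \tag{17}$$

*Upper bound for $\dim\Sigma$.* We show that $\dim\Sigma\le\epsilon$. Consider the ratio $[\alpha_0:\alpha_1]$ on $\Sigma$.

Suppose first that it is constant. Multiplication by a fixed nonzero affine function of $y$ then sends every $v_\theta$, $\theta\in\Sigma$, into $\mathbb Ru^*$. Its kernel in $\mathcal V$ has dimension at most $\epsilon$, so these $v_\theta$ lie in a space of dimension at most $1+\epsilon$. Since $\theta\mapsto\mathbb Rv_\theta$ is smooth and injective, $\dim\Sigma\le\epsilon$.

Suppose now that the ratio is not constant. On some open part of $\Sigma$, the root $t=-\alpha_0/\alpha_1$ is defined and is a submersion. All but countably many of its values are not atoms of $\nu$. For such a value, $v_\theta$ is proportional to $u^*/(y-t)$, so the fibre is a single point. Hence $\dim\Sigma=1$.

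Moreover, $u^*/(y-t)\in\mathcal V$ for infinitely many nonatoms $t$. A linear relation among $k+1$ of these functions shows that the product of $u^*$ and a nonzero rational function vanishes $\nu$-a.e. So $u^*$ is carried by finitely many atoms $y_1,\dots,y_p$, at each of which we may suppose it nonzero. For $p$ distinct values $t_l$ as above, the Cauchy matrix $(1/(y_i-t_l))$ is invertible. Thus $\mathcal V$ contains the indicator of $y_1$, and $\epsilon=1$.

In both cases, (17) gives $2r+2\le N+\epsilon$, that is, $r\le\kappa$.

(ii) Let $r=\min(d-1,\kappa)$. Take $t_0$ and $\mathcal U$ from Lemma 11, and replace $\mathcal U$ by a subspace of dimension $r+1$ containing some $v_0\in\mathcal V_+$. There is a linear map $L:\mathcal S\to\mathbb R^d$ which is injective on $\mathcal U$ and vanishes on $(y-t_0)\mathcal U$.

Since $(y-t_0)v_0\ne0$, we can choose a positive density $q$ with respect to $\nu$, with finite second moment, such that $\int(y-t_0)v_0q\,d\nu\ne0$. As in the proof of Proposition 2, there is a bounded $\mathbb R^d$-valued function $\zeta$ with $Lu=\int u\zeta q\,d\nu$ for all $u\in\mathcal S$. Put $\gamma_0(x)=\prod_{i=1}^dx_i(1-x_i)$. For a small $\eta>0$, let $f$ be the density proportional to
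$$\gamma_0(x)\,q(y)\,\big(1+\eta\langle\zeta(y),x\rangle\big).$$
It satisfies (H1) and (H2($s$)) for every $s$. For $v\in\mathcal U$ close to $v_0$, we have $v\in\mathcal V_+$ and
$$\varphi_v(x)=t_0+\frac{\int(y-t_0)vq\,d\nu}{\int vq\,d\nu+\eta\langle Lv,x\rangle}.$$
The numerator is nonzero, so $\varphi_v$ satisfies (2) with direction $\mathbb RLv$. These directions fill an open subset of the projective space of $L\mathcal U$, which has dimension $r$. $\square$

*Proof of Theorem 5.* Let $y_1,y_2,y_3$ be the three values, and identify $\mathcal S=\mathcal V$ with $\mathbb R^3$. For a positive weight $w=1/v$, the plane $\operatorname{span}(v,yv)$ is the kernel of the linear form
$$\ell_w(u)=(y_3-y_2)w_1u_1+(y_1-y_3)w_2u_2+(y_2-y_1)w_3u_3.$$
The function $\varphi_v$ satisfies (2) if and only if $\operatorname{span}(F_v,F_{yv})$ is an index plane on $\Omega$.

Suppose that $\mathcal I(f)$ has at least four elements. By Lemma 9, $u\mapsto F_u$ is an isomorphism onto $\gamma\operatorname{span}(1,t_1,t_2)$. This gives the stated form of $f$. Let $u^*$ be the preimage of $\gamma$. By the same lemma, the compatible weights are the positive solutions of $\ell_w(u^*)=0$. Up to scale, they form an open segment. The direction associated with $w$ is the image of $\ker\ell_w$ under the linear map $u\mapsto\nabla(F_u/\gamma)$, whose kernel is $\mathbb Ru^*$. It therefore depends on $w$ through an isomorphism of projective lines, and $\mathcal I(f)$ is an open arc. Such arcs occur by Theorem 4(ii).

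It remains to construct an example with exactly three directions. Take linearly independent positive weights $w^{(1)},w^{(2)},w^{(3)}$, and let $u^{(1)},u^{(2)},u^{(3)}$ be the basis dual to the forms $\ell_{w^{(a)}}$. Choose a positive vector $q$ with $q_a^*=\langle u^{(a)},q\rangle\ne0$ for each $a$. Define $f$, up to normalization, by
$$F_{u^{(1)}}=q_1^*\gamma_0e^{\eta x_1},\qquad F_{u^{(2)}}=q_2^*\gamma_0e^{\eta x_2},\qquad F_{u^{(3)}}=q_3^*\gamma_0.$$
For small $\eta>0$, $f(x,\cdot)/\gamma_0(x)$ is uniformly close to $q$, so $f$ is positive on $\Omega$. Each of the three weights corresponds to the plane spanned by two of these functions. These are index planes, with directions $\mathbb Re_2$, $\mathbb Re_1$ and $\mathbb R(e_1-e_2)$. Their intersection is $\{0\}$, so Lemma 9 excludes a fourth direction. $\square$
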